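\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\DeclareMathOperator{\dist}{dist}

\title{Convexity of Optimal Actions and Concavity along Arcs\\
in Compact Decision Problems without Dominated Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\citet{chen} derives quasi-concavity of expected payoffs from convexity of the sets of optimal actions. In that work there are finitely many states, and the actions form either a finite set of reals or an interval on which payoffs are differentiable. This note allows any state space, any compact metric action space, and payoffs that are only continuous in the action.

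The main result, Proposition~\ref{prop:main}, concerns problems in which no action is weakly dominated by another. In such a problem, the sets of optimal actions are acyclic (for example, convex) under every belief if and only if any two actions are joined by a single arc along which the expected payoff is \emph{concave} under all beliefs at once. These conditions also hold if and only if every sphere of actions, of any dimension, can be filled by a ball on which all expected payoffs are superharmonic.

For real actions the arc is a monotone relabeling, so quasi-concavity improves to concavity after relabeling (Propositions~\ref{prop:interval} and~\ref{prop:finite}). The interval result of \citet{chen} needs a further hypothesis when ties are allowed, and we find the exact hypothesis when the two extreme actions are admissible. Finally, an example with two-dimensional actions and infinitely many states shows that the arcs cannot in general be replaced by one quasi-concave relabeling (Proposition~\ref{prop:disc}).

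\section{Basic Setting}

Throughout, a \textit{decision problem} $\{A,u\}$ has a nonempty compact metric space $A$ of actions, an arbitrary nonempty set $\Theta$ of states, and a payoff $u:A\times\Theta\to\mr$ that is continuous in the action for each state. A \textit{belief} $\bp$ is a finitely supported probability on $\Theta$. Put
\[
u(a,\bp):=\sum_\theta p_\theta\,u(a,\theta),\qquad A^*(\bp):=\operatorname*{arg\,max}_{a\in A}u(a,\bp).
\]
Using only finite supports weakens our hypotheses. The concavity conclusions hold state by state, so they extend to any probability under which payoffs are integrable. When $A$ is a set of reals or a convex set, we follow \citet{chen} and call the problem \textit{quasi-concave (QCC)} if every $u(\cdot,\bp)$ is quasi-concave.

Write $b\succeq a$, and say that $b$ \textit{weakly dominates} $a$, if $u(b,\theta)\ge u(a,\theta)$ for all $\theta$. Two actions are \textit{equivalent}, written $a\sim b$, if each weakly dominates the other. An action $a$ is \textit{admissible} if $b\succeq a$ implies $b\sim a$.

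\begin{definition}
A decision problem is \textit{concave-like} \citep{fan} if for all $a,b\in A$ and $t\in[0,1]$ there is $c\in A$ with
\[
u(c,\theta)\ge(1-t)u(a,\theta)+t\,u(b,\theta)\qquad\forall\,\theta\in\Theta.
\]
It is \textit{concave along arcs} if for all distinct $a,b\in A$ there is a continuous injection $\gamma:[0,1]\to A$, with $\gamma(0)=a$ and $\gamma(1)=b$, such that $u(\gamma(\cdot),\bp)$ is concave for every belief $\bp$.
\end{definition}

A nonempty compact metric space is \textit{acyclic} if it has the rational \v{C}ech homology of a point. Contractible spaces are acyclic, and hence so are convex sets. A nonempty compact set of reals is acyclic exactly when it is an interval. A \textit{convex body} is a compact convex subset of some $\mr^k$, $k\ge1$, with nonempty interior.

A bounded function on an open set $\Omega\subseteq\mr^k$ is \textit{superharmonic} if it is lower semicontinuous and its value at the center of each closed ball in $\Omega$ is at least its average over the ball. On an open interval this means concave. We use the following classical facts, for bounded open convex $\Omega$; for the first two see \citet[Section~4.1]{hormander}.
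\begin{enumerate}[label=(S\arabic*),nosep]
\item A bounded continuous function whose distributional Laplacian is nonpositive is superharmonic.
\item A uniformly bounded sequence of superharmonic functions has a subsequence that converges in $L^1(\Omega)$ to a superharmonic function.
\item A superharmonic function that is continuous on $\overline\Omega$ attains its minimum on $\partial\Omega$. Every continuous function on $\partial\Omega$ has a continuous extension to $\overline\Omega$ that is harmonic in $\Omega$.
\end{enumerate}

\section{Equivalence between Concavity along Arcs and Acyclicity}

\subsection{General Action Space}

Suppose that no action is weakly dominated by another one:
\begin{equation}
\label{eq:nd}
b\succeq a\ \Longrightarrow\ b=a.
\end{equation}
This holds if every action is the unique optimum under some belief, which is the assumption that \citet{chen} makes for finite $A$. It is weaker than that assumption, since it compares pure actions only.

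\begin{proposition}
\label{prop:main}
If \eqref{eq:nd} holds, then the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $A^*(\bp)$ is acyclic for every belief $\bp$.
\item The problem is concave-like.
\item The problem is concave along arcs.
\item For every convex body $D$, every continuous map $\partial D\to A$ has a continuous extension $\gamma:D\to A$ such that $u(\gamma(\cdot),\bp)$ is superharmonic on $\operatorname{int}D$ for every belief $\bp$.
\item Every nonempty upper contour set $\{a\in A\mid u(a,\bp)\ge\lambda\}$ is contractible.
\end{enumerate}
\end{proposition}

In particular, let $A$ be a convex body, let \eqref{eq:nd} hold, and let every $A^*(\bp)$ be convex. Applying (d) to the identity on $\partial A$ gives one continuous map $\gamma:A\to A$ that makes every expected payoff superharmonic. This map is onto, because $\partial A$ is not a retract of $A$. We do not claim that it is injective in dimension two or more.

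The closest multidimensional result that we know is that of \citet[Propositions~2.5 and~2.7]{fz}, which extends one-dimensional results of \citet{nau} and \citet{lambert}. They assume that the optimal action is unique, varies continuously along segments of beliefs, and ranges over all of $A$. For each belief they then construct a path from any action to the optimum along which the payoff under that belief increases. In our compact continuous setting, Proposition~\ref{prop:main} allows ties, joins any two actions, uses the same path for all beliefs, and gives concavity. It also gives a converse.

Two of the implications adapt known arguments. That (a) implies (b) is the saddle-point argument of \citet{debreu}, based on \citet{em}. That (b) implies (e) follows for finitely many states from a theorem of \citet{peleg} on efficient sets; see \citet{luc} for normed spaces. We include short proofs of both. The new step is from (b) to (c) and (d). Its model is the theory of harmonic maps, which pull convex functions back to subharmonic ones \citep{ishihara} and can be constructed by averaging at small scales \citep{jost}. Here $A$ has no given geodesics or barycenters, and the dominance order takes their place.

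The proof rests on four lemmas, none of which uses \eqref{eq:nd}.

\begin{lemma}
\label{lem:like}
If $A^*(\bp)$ is acyclic for every belief $\bp$, then the problem is concave-like.
\end{lemma}

\begin{proof}
We use the following case of the coincidence theorem of \citet{em}. Let $M$ be a nonempty compact convex subset of a Euclidean space, let $N$ be a compact metric space, and let $\rho,\tau:N\to M$ be continuous. If $\tau^{-1}(m)$ is acyclic for every $m\in M$, then $\rho(z)=\tau(z)$ for some $z\in N$.

Fix $a,b\in A$, $t\in[0,1]$, and a nonempty finite set $S\subseteq\Theta$. Define $h:A\to\mr^S$ by
\[
h_\theta(c):=u(c,\theta)-(1-t)u(a,\theta)-t\,u(b,\theta).
\]
Let $M$ be the simplex of beliefs on $S$, and let $N:=\{(\bp,c)\in M\times A\mid c\in A^*(\bp)\}$, which is compact. Put $\tau(\bp,c):=\bp$, and let $\rho(\bp,c)$ be the point of $M$ nearest to $\bp-h(c)$. The theorem gives $(\bp,c)\in N$ with $\rho(\bp,c)=\bp$. The variational inequality for nearest points then reads $\bq\cdot h(c)\ge\bp\cdot h(c)$ for all $\bq\in M$. Also $\bp\cdot h(c)\ge0$, since $c$ is optimal under $\bp$. Hence $h_\theta(c)\ge0$ for all $\theta\in S$.

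The closed sets $\{c\mid h_\theta(c)\ge0\}$, $\theta\in\Theta$, thus have the finite intersection property. By compactness they have a common point.
\end{proof}

We next pass to payoff vectors. Since $C(A)$ is separable, there are states $\theta_1,\theta_2,\ldots$ (repetitions allowed) such that the functions $u(\cdot,\theta_i)$ are dense in $\{u(\cdot,\theta)\mid\theta\in\Theta\}$ in the uniform norm. Define $v:A\to\ell^2$ by
\[
v_i(a):=\frac{2^{-i}\,u(a,\theta_i)}{1+\max_{b\in A}|u(b,\theta_i)|}.
\]
Let $X:=v(A)$, and let $K$ be the closed convex hull of $X$. Both lie in the compact cube $\{x\mid |x_i|\le2^{-i}\ \forall i\}$, on which norm convergence is the same as coordinatewise convergence. Hence $v$ is continuous, and $X$ and $K$ are compact.

Order $\ell^2$ coordinatewise. By density, $b\succeq a$ if and only if $v(b)\ge v(a)$. Thus $a$ is admissible exactly when $v(a)$ is a maximal element of $X$. Under \eqref{eq:nd}, every element of $X$ is maximal and $v:A\to X$ is a homeomorphism.

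\begin{lemma}
\label{lem:g}
If the problem is concave-like, there is a continuous map $(x,\varepsilon)\mapsto g_\varepsilon(x)$ from $K\times(0,\infty)$ to $X$ such that
\begin{equation}
\label{eq:g}
g_\varepsilon(x)_i\ge x_i-2\varepsilon\qquad\forall\,i.
\end{equation}
\end{lemma}

\begin{proof}
By induction, every finite convex combination of points of $X$ lies below a point of $X$. By compactness of $X$, so does every point of $K$. Put $e:=(2^{-i})_{i\ge1}$, and let $g_\varepsilon(x)$ minimize
\[
J(y):=\varepsilon^2\|e-y\|^2+\|(x-y)^+\|^2
\]
over $y\in K$. The function $J$ is strictly convex in $y$ and jointly continuous in $(x,\varepsilon,y)$. So the minimizer is unique, and it is continuous in $(x,\varepsilon)$ by the maximum theorem.

Choose $z\in X$ with $z\ge g_\varepsilon(x)$. Since $z\le e$, we have $J(z)\le J(g_\varepsilon(x))$, and uniqueness gives $g_\varepsilon(x)=z\in X$. Finally,
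\[
\|(x-g_\varepsilon(x))^+\|^2\le J(x)=\varepsilon^2\|e-x\|^2\le4\varepsilon^2,
\]
which implies \eqref{eq:g}.
\end{proof}

The next lemma is the main step. We find a map that is unchanged when it is averaged at a small scale and then returned to $X$ by $g_\varepsilon$. We then let the scale tend to zero.

\begin{lemma}
\label{lem:fill}
Let the problem be concave-like, let $D\subset\mr^k$ be a convex body with interior $\Omega$, and let $\varphi:\partial D\to X$ be continuous. Then $\varphi$ has an extension $f:D\to X$ such that every coordinate $f_i$ is superharmonic on $\Omega$, and $f$ is continuous at every $x\in D$ for which $f(x)$ is maximal in $X$.
\end{lemma}

\begin{proof}
Let $H_i$ be the harmonic extension of $\varphi_i$ to $D$ given by (S3). Extend $H_i$ to $\mr^k$ by composing it with the nearest-point projection onto $D$. Each $H_i$ is bounded and uniformly continuous, and $H(x):=(H_i(x))_{i\ge1}$ lies in $X$ for $x\notin\Omega$. Let
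\[
\kappa(x):=\int_0^\infty(4\pi t)^{-k/2}\exp\Bigl(-t-\frac{|x|^2}{4t}\Bigr)\,dt,
\qquad \kappa_\delta(x):=\delta^{-k}\kappa(x/\delta)\quad(\delta>0).
\]
The Bessel kernel $\kappa_\delta$ is a radial probability density with Fourier transform $(1+\delta^2|\xi|^2)^{-1}$. Hence, writing $\Delta$ for the Laplacian, every bounded measurable $G:\mr^k\to\mr$ satisfies
\begin{equation}
\label{eq:bessel}
\delta^2\Delta(\kappa_\delta*G)=\kappa_\delta*G-G
\end{equation}
in the sense of distributions.

\emph{Step 1: A fixed point at scale $\delta$.} For a continuous map $w:D\to K$, let $F_w:\mr^k\to X$ equal $g_{\delta^3}\circ w$ on $\Omega$ and $H$ off $\Omega$. Put $\Phi w:=(\kappa_\delta*F_w)|_D$. This map takes values in $K$, since $K$ is closed and convex. Points of $K$ have norm at most one, so
\[
\|\Phi w(x)-\Phi w(y)\|\le\|\kappa_\delta(\cdot+x-y)-\kappa_\delta\|_{L^1}.
\]
The maps $\Phi w$ are therefore equicontinuous, and by the Arzel\`a--Ascoli theorem they form a relatively compact subset of the closed convex set $C(D,K)$. The operator $\Phi$ is continuous in the uniform norm, because $g_{\delta^3}$ is uniformly continuous on $K$. Schauder's theorem gives a fixed point $w$.

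Put $F^\delta:=F_w$ and $f^\delta:=\kappa_\delta*F^\delta$. Then $F^\delta=g_{\delta^3}\circ f^\delta$ on $\Omega$, so \eqref{eq:g} and \eqref{eq:bessel} give
\begin{equation}
\label{eq:lap}
\delta^2\Delta f_i^\delta=f_i^\delta-F_i^\delta\le2\delta^3\qquad\text{on }\Omega.
\end{equation}
By (S1), the function $x\mapsto f_i^\delta(x)-\delta|x|^2$ is superharmonic on $\Omega$.

\emph{Step 2: A lower bound.} Fix $i$, and put
\[
m:=\max_D\,(H_i-f_i^\delta)^+,\qquad R:=\max_{x\in D}|x|,\qquad \omega_i(\delta):=\|H_i-\kappa_\delta*H_i\|_\infty.
\]
Uniform continuity gives $\omega_i(\delta)\to0$ as $\delta\to0$. The function $H_i-F_i^\delta$ vanishes off $\Omega$, and by \eqref{eq:lap} it is at most $m+2\delta^3$ on $\Omega$. If $b\in\partial D$, then $\Omega$ lies on one side of a hyperplane through $b$, so $\int_\Omega\kappa_\delta(b-y)\,dy\le1/2$. Therefore
\[
H_i(b)-f_i^\delta(b)\le\omega_i(\delta)+\bigl(\kappa_\delta*(H_i-F_i^\delta)\bigr)(b)\le\omega_i(\delta)+\tfrac12m+\delta^3.
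\]
Applying the minimum principle in (S3) to $f_i^\delta-\delta|x|^2-H_i$ yields $m\le\omega_i(\delta)+\frac12m+\delta^3+\delta R^2$. Hence
\begin{equation}
\label{eq:lower}
f_i^\delta\ge H_i-2\bigl(\omega_i(\delta)+\delta^3+\delta R^2\bigr)\qquad\text{on }D.
\end{equation}

\emph{Step 3: The limit lies in $X$ almost everywhere.} By (S2) and a diagonal argument, there is a sequence $\delta\to0$ along which every $f_i^\delta$ converges in $L^1(\Omega)$ to a superharmonic function $f_i$. We have $|f_i|\le2^{-i}$ almost everywhere, and by \eqref{eq:lower} also $f_i\ge H_i$ almost everywhere. Both bounds hold everywhere on $\Omega$, because a superharmonic function is at each point the limit of its averages over shrinking balls.

Let $\psi\ge0$ be smooth with compact support in $\Omega$. By \eqref{eq:lap},
\[
\int\psi\,|F_i^\delta-f_i^\delta|\le\int\psi\,(F_i^\delta-f_i^\delta+4\delta^3)
=-\delta^2\int f_i^\delta\,\Delta\psi+4\delta^3\int\psi\ \longrightarrow\ 0.
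\]
So $F_i^\delta\to f_i$ in $L^1_{\mathrm{loc}}(\Omega)$. Along a further diagonal subsequence, all coordinates converge almost everywhere. Since $F^\delta$ takes values in the compact set $X$, we get $f(x):=(f_i(x))_{i\ge1}\in X$ for almost every $x\in\Omega$.

\emph{Step 4: The limit lies in $X$ everywhere.} Fix $x\in\Omega$, and let $E_r$ denote the average over the ball of small radius $r$ around $x$. Since $E_r[f_i-f_i(x)]\le0$ and $f_i$ is lower semicontinuous,
\[
E_r|f_i-f_i(x)|\le2E_r\bigl[(f_i(x)-f_i)^+\bigr]\longrightarrow0\qquad(r\to0).
\]
The left side is at most $2^{1-i}$. By Step~3 and dominated convergence,
\[
\dist(f(x),X)\le E_r\|f-f(x)\|\le\sum_iE_r|f_i-f_i(x)|\longrightarrow0.
\]
Hence $f(x)\in X$.

\emph{Step 5: Continuity.} Set $f:=\varphi$ on $\partial D$. Each $f_i$ is lower semicontinuous on all of $D$, because $f_i\ge H_i$ with equality on $\partial D$. So if $x_n\to x$ in $D$, every cluster point $y$ of $f(x_n)$ satisfies $y\in X$ and $y\ge f(x)$. If $f(x)$ is maximal, then $y=f(x)$. By compactness, $f(x_n)\to f(x)$.
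\end{proof}

\begin{lemma}
\label{lem:arc}
Let the problem be concave-like, and let $a,b$ be admissible actions that are not equivalent. Then there is a continuous injection $f:[0,1]\to X$ with concave coordinates such that $f(0)=v(a)$ and $f(1)=v(b)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fill} with $D=[0,1]$. Each $f_i$ is concave on $(0,1)$, so $f$ is continuous there. It is continuous at $0$ and $1$ because $v(a)$ and $v(b)$ are maximal. Hence each $f_i$ is concave on $[0,1]$.

Suppose that $f(s)=f(t)$ with $s<t$. Concavity gives $f(0)\le f(s)$ and $f(1)\le f(t)$. Maximality then gives $f(0)=f(s)=f(t)=f(1)$, which contradicts $a\not\sim b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Lemma~\ref{lem:like} shows that (a) implies (b).

Assume (b). By \eqref{eq:nd}, all points of $X$ are maximal and $v$ is a homeomorphism onto $X$. For (c), take $f$ from Lemma~\ref{lem:arc}. For (d), take $f$ from Lemma~\ref{lem:fill}, where $\varphi$ is the given boundary map followed by $v$. In both cases $\gamma:=v^{-1}\circ f$ is continuous, and $u(\gamma(\cdot),\theta_i)$ is a positive multiple of $f_i$. Concavity and superharmonicity are preserved by uniform limits and by convex combinations. They therefore hold for every state and then for every belief. Thus (b) implies (c) and (d).

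Conversely, (c) implies (b) on taking $c:=\gamma(t)$, or $c:=a$ if $a=b$. In the same way (d), with $D=[0,1]$, implies (b).

Assume (b) again. A nonempty upper contour set is compact. The problem restricted to it satisfies \eqref{eq:nd} and is concave-like, since an action that dominates a mixture of two of its elements belongs to it. So for (e) it suffices to show that $A$, or equivalently $X$, is contractible. Define $r:K\to X$ by $r(x):=x$ on $X$ and $r(x):=g_{\dist(x,X)}(x)$ off $X$. This map is continuous off $X$. If $x_n\to x\in X$, then by \eqref{eq:g} every cluster point of $r(x_n)$ is a point of $X$ above $x$, and so equals $x$. Hence $r$ is a retraction of the convex set $K$ onto $X$, and $X$ is contractible.

Finally, (e) implies (a), because $A^*(\bp)$ is a nonempty upper contour set.
\end{proof}

Acyclicity cannot be weakened to connectedness. Let $A$ be the relative boundary of the unit simplex in $\mr^3$, let $\Theta=\{1,2,3\}$, and put $u(a,\theta):=a_\theta$. Then \eqref{eq:nd} holds, and each $A^*(\bp)$ is a vertex, an edge, or all of $A$. But no action weakly dominates the uniform mixture of the three vertices, so (b) fails.

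\subsection{Interval Action Space}

Now let $A=[\ua,\oa]$. Proposition~2 of \citet{chen} states that a differentiable problem with finitely many states is QCC if every $A^*(\bp)$ is convex and each endpoint is optimal under some belief. This is true when optimal actions are unique, but it can fail with ties. Take two states and
\[
A=[-3,3],\qquad u(a,\theta)=a^3-3a,\qquad u(a,\theta')=-(a^3-3a).
\]
The set $A^*(\bp)$ is $\{3\}$, $A$, or $\{-3\}$ according as $p_\theta$ is above, equal to, or below $1/2$. Every action is admissible. Yet $u(\cdot,\theta)$ takes the values $2,-2,18$ at $-1,1,3$, so it is not quasi-concave. The same example shows that \eqref{eq:nd} cannot be replaced by admissibility of all actions in Proposition~\ref{prop:main}.

In the example, the equivalent actions $-1$ and $2$ are separated by actions that are not equivalent to them. This turns out to be the only obstruction, provided that
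\begin{equation}
\label{eq:ends}
\ua\ \text{and}\ \oa\ \text{are admissible}.
\end{equation}
An action is admissible if it is the unique optimum under some belief. With finitely many states, it is also admissible if it is optimal under some belief with full support.

\begin{proposition}
\label{prop:interval}
If \eqref{eq:ends} holds, then the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Every $A^*(\bp)$ is convex, and every equivalence class of actions is convex.
\item The problem is QCC.
\item There are a continuous nondecreasing map $s:A\to[0,1]$ and continuous concave functions $w(\cdot,\theta)$ on $[0,1]$ such that $u(a,\theta)=w(s(a),\theta)$ for all $a$ and $\theta$.
\end{enumerate}
If no two distinct actions are equivalent, the map $s$ in \textup{(iii)} is strictly increasing.
\end{proposition}

Earlier one-dimensional results rescale marginal payoffs to make them monotone. \citet{ff} do this for finitely many states under regularity conditions. \citet[Lemma~4]{kcw} and \citet[Theorem~2.1]{bp} do it under differentiability assumptions on the marginal payoff. Proposition~\ref{prop:interval} uses no derivatives and allows ties.

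\begin{proof}
Assume (i). If $\ua\sim\oa$, then all actions are equivalent and (iii) holds with constant functions. Otherwise Lemmas~\ref{lem:like} and~\ref{lem:arc} give a continuous injection $f:[0,1]\to X$ from $v(\ua)$ to $v(\oa)$ with concave coordinates.

Fix $c\in A$. The closed sets $v([\ua,c])$ and $v([c,\oa])$ cover $X$. They meet only at $v(c)$, because equivalence classes are convex. The connected set $f([0,1])$ meets both, so it contains $v(c)$. Thus $f$ is a homeomorphism onto $X$.

Put $s:=f^{-1}\circ v$. This map is continuous, satisfies $s(\ua)=0$, and has convex level sets. If $a<b$ and $s(a)>s(b)$, the intermediate value theorem gives $c<a$ with $s(c)=s(b)$, and that level set is not convex. Hence $s$ is nondecreasing. Define $w(t,\theta):=u(a,\theta)$ for any $a$ with $v(a)=f(t)$; all such $a$ are equivalent. Each $w(\cdot,\theta_i)$ is a positive multiple of $f_i$, and each $w(\cdot,\theta)$ is a uniform limit of such functions. This proves (iii).

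A concave function of a monotone function is quasi-concave, so (iii) implies (ii).

Assume (ii). Then every $A^*(\bp)$ is convex. Let $a<c<b$ with $a\sim b$. Quasi-concavity gives $c\succeq a$. Suppose that $u(c,\theta)>u(a,\theta)$ for some $\theta$. Take any state $\theta'$, and let $\bp$ put weight $\varepsilon\in(0,1)$ on $\theta$ and the rest on $\theta'$. Then
\[
u(c,\bp)>u(a,\bp)\ge\min\{u(\ua,\bp),u(c,\bp)\},
\]
so $u(a,\bp)\ge u(\ua,\bp)$. Letting $\varepsilon\to0$ shows that $a\succeq\ua$. Hence $c\succeq\ua$, with strict inequality in state $\theta$, contrary to \eqref{eq:ends}. So $c\sim a$, and (i) holds.

The last claim holds because $s(a)=s(b)$ implies $a\sim b$.
\end{proof}

\subsection{Finite and Other Compact Real Action Spaces}

Let $A$ be any compact set of reals, and suppose that
\begin{equation}
\label{eq:unique}
\text{for each }a\in A\text{ there is a belief }\bp(a)\text{ with }A^*(\bp(a))=\{a\}.
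\end{equation}
For finite $A$ and $\Theta$, this is the assumption in Proposition~1 of \citet{chen}. It also holds when $A$ is an interval, optimal actions are unique, and each endpoint is optimal under some belief. Indeed, the optimum then moves continuously from one endpoint to the other along a segment of beliefs. The next result strengthens the conclusion in both cases. For finite problems, compare the characterization of losses that embed in a convex loss on the line by \citet{ffw}.

\begin{proposition}
\label{prop:finite}
Let \eqref{eq:unique} hold. Then every $A^*(\bp)$ is convex relative to $A$ if and only if $u(a,\theta)=w(s(a),\theta)$ for some continuous strictly increasing map $s:A\to[0,1]$ and some continuous concave functions $w(\cdot,\theta)$ on $[0,1]$. In that case the problem is QCC.
\end{proposition}

\begin{proof}
The representation implies QCC, which implies that every $A^*(\bp)$ is convex relative to $A$. For the converse, let $I:=[\min A,\max A]$, and call the components of $I\setminus A$ \textit{gaps}. Extend each $u(\cdot,\theta)$ continuously to $I$ by linear interpolation across the gaps. The optimal set of the extended problem under $\bp$ is the convex hull of $A^*(\bp)$. By \eqref{eq:unique}, no $a\in A$ is weakly dominated by another point of $I$. In view of Proposition~\ref{prop:interval}, it remains to show that two distinct points of $I\setminus A$ are never equivalent.

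For a gap $G=(a,a')$, put $L_G(\bp):=u(a',\bp)-u(a,\bp)$. Then $L_G(\bp(a))<0<L_G(\bp(a'))$, so distinct points of $G$ are not equivalent. We claim that
\begin{equation}
\label{eq:gap}
\begin{aligned}
L_G(\bp)<0&\ \Longrightarrow\ A^*(\bp)\subseteq(-\infty,a],\\
L_G(\bp)>0&\ \Longrightarrow\ A^*(\bp)\subseteq[a',\infty),\\
L_G(\bp)=0&\ \Longrightarrow\ a,a'\in A^*(\bp).
\end{aligned}
\end{equation}
If $L_G(\bp)<0$, then $L_G<0$ on the segment from $\bp(a)$ to $\bp$. On this segment $a'$ is never optimal, so by relative convexity no optimal set meets both sides of $G$. The beliefs on the segment with an optimal action to the left of $G$, and those with one to the right, therefore form two disjoint closed sets that cover it. The first contains $\bp(a)$, so by connectedness it contains $\bp$. This proves the first line, and the second is symmetric. If $L_G(\bp)=0$, approach $\bp$ along the segments from $\bp(a)$ and from $\bp(a')$. Since $A$ is compact and $A^*$ has a closed graph on each segment, $A^*(\bp)$ meets both sides of $G$. So it contains $a$ and $a'$.

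Now suppose that $x\in G=(a,a')$ and $y\in G'=(b,b')$ are equivalent, where $a'\le b$. Some mixture $\bp$ of $\bp(a)$ and $\bp(a')$ has $L_G(\bp)=0$. By \eqref{eq:gap}, $x$ is optimal under $\bp$. Then so is $y$, which forces $L_{G'}(\bp)=0$. But \eqref{eq:gap}, applied to $G'$, shows that $L_{G'}$ is negative at both $\bp(a)$ and $\bp(a')$. Hence $L_{G'}(\bp)<0$, a contradiction.
\end{proof}

\section{Relation to Quasi-Concavity in Higher Dimensions}

On an interval, a single arc covers all actions. One may ask whether, in higher dimensions, the conclusions (c) and (d) of Proposition~\ref{prop:main} can be improved to a quasi-concave or concave relabeling of the whole action space. In general they cannot, even when there are no ties. The example has infinitely many states.

\begin{proposition}
\label{prop:disc}
There is a decision problem whose action space $A$ is a closed disc, in which every belief has a unique optimal action and every action is optimal under some belief, with the following properties. For every convex subset $C$ of a Euclidean space,
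\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item no homeomorphism $h:C\to A$ makes every $u(h(\cdot),\theta)$ quasi-concave;
\item no surjection $h:C\to A$ makes every $u(h(\cdot),\theta)$ concave.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(A,d)$ be the closed unit ball around the apex $o$ of the Euclidean cone of total angle $3\pi$. It is homeomorphic to a closed disc, and it is a CAT(0) space. Consequently, geodesics and midpoints are unique, each $d(\cdot,a)^2$ is strictly convex along nonconstant geodesics, and $d(\cdot,S)$ is convex along geodesics for every nonempty closed geodesically convex set $S$ \citep[Chapters~II.1--II.3]{bh}.

Let $\Theta$ be the set of continuous functions on $A$ that are strictly concave along all nonconstant geodesics, and put $u(a,\theta):=\theta(a)$. Every belief has a unique optimal action, and $a$ is optimal in the state $-d(\cdot,a)^2$. For $S$ as above, $-d(\cdot,S)$ is the limit as $\varepsilon\downarrow0$ of the states $-d(\cdot,S)-\varepsilon\,d(\cdot,o)^2$.

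Take three boundary points $a_1,a_2,a_3$ whose directions from $o$ are at mutual angles $\pi$. The geodesic between any two of them has midpoint $o$. So the union $T$ of the three radii is closed and geodesically convex.

Suppose that $h$ is as in (i). Then the limit $-d(h(\cdot),T)$ is quasi-concave, so $h^{-1}(T)$ is a convex set homeomorphic to $T$. This is impossible: $T\setminus\{o\}$ has three components, while removing a point from a convex set leaves at most two.

Suppose that $h$ is as in (ii). Then $d(h(\cdot),a)$ is convex for every $a\in A$. Taking $a=h(x)$ and $a=h(y)$ shows that $h((x+y)/2)$ is the midpoint of $h(x)$ and $h(y)$. Choose $x_j$ with $h(x_j)=a_j$, and put $m_{jl}:=(x_j+x_l)/2$ for $j\ne l$, so that $h(m_{jl})=o$. The point
\[
\tfrac12(m_{12}+m_{13})=\tfrac12(x_1+m_{23})
\]
is then sent both to $o$ and to the midpoint of $a_1$ and $o$, a contradiction.
\end{proof}

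\end{document}
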